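\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{Semidefinite Approximations of Nearly Optimal Size\\ for Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
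\maketitle

\begin{abstract}\noindent
A polyhedral $\epsilon$-approximation of the upper image of a convex vector optimization problem (CVOP) with $q$ objectives can require $\epsilon^{-(q-1)/2}$ vertices. We show that one linear matrix inequality, whose order is about the fourth root of this number, is enough. Every CVOP with compact feasible set is approximated by a semidefinite problem of size $\epsilon^{-(q-1)/8-o(1)}$, with mean error $\epsilon$ over all weights. The error bound is uniform for all problems with two objectives, and for problems with any number of objectives under a curvature condition. In each case the exponent is optimal, and linear problems need at least twice this exponent. The construction also shows that the convex hull of $n$ random points on a sphere of fixed dimension has semidefinite extension complexity $n^{1/4+o(1)}$.

\medskip\noindent
{\bf Keywords:} Vector optimization, geometric duality, outer approximation, semidefinite programming, extension complexity.

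\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C22, 52A27
\end{abstract}

\section{Introduction}

The usual way to solve a convex vector optimization problem (CVOP) is to replace its upper image by a polyhedron. Building on \cite{benson,ess}, L\"ohne, Rudloff and Ulus \cite{lru} gave a primal and a dual algorithm for this task and described their output as a finite $\epsilon$-solution. For $q$ objectives, the worst-case number of vertices or facets of such a polyhedron is of order $\epsilon^{-(q-1)/2}$, see \cite{bi,dudley}. Convergence rates of this order have since been obtained for related algorithms \cite{als,auu}. A smaller model of the upper image must therefore use auxiliary variables. In other words, one has to replace the CVOP by a small linear or semidefinite vector optimization problem with nearly the same upper image. We ask how small this problem can be.

Special sets such as balls have very small approximate models \cite{btn}, and coarse semidefinite approximations in high dimension are studied in \cite{barvinok}. Less is known for unstructured sets in fixed dimension. Shitov \cite{shitov} represents every $n$-gon by $O(n^{2/3})$ linear inequalities. Kwan, Sauermann and Zhao \cite{ksz} prove that $\Theta(\sqrt n)$ is the right number for random polytopes with $n$ vertices. For semidefinite representations, counting arguments give only a fourth root as a lower bound, both for generic polytopes \cite{grt} and for $0/1$-polytopes \cite{bdp}. We know of no earlier construction that comes close to this bound. The known gap between linear and semidefinite representations of polytopes in \cite{fsp} relies on symmetry and on growing dimension.

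In this paper we show that the fourth root can be attained. More precisely, we
\begin{enumerate}[(i)]
\setlength{\itemsep}{-1mm}
\item approximate every CVOP with compact feasible set, with mean error $\epsilon$, by a semidefinite problem of size $\epsilon^{-(q-1)/8-o(1)}$,
\item obtain the same size for the uniform error of \cite{lru} if $q=2$ or if the problem is curved,
\item prove that the exponent is optimal and that linear problems need the exponent $(q-1)/4$ at least,
\item deduce the bound in (i) for the approximation of arbitrary convex bodies in volume,
\item determine the exponent of the semidefinite extension complexity of random polytopes.
\end{enumerate}
The uniform error for $q\ge3$ without a curvature condition is not settled here.

The proof has three steps. First, a table with $n$ arbitrary entries is stored in a matrix inequality of order $n^{1/4+o(1)}$, in such a way that a slightly wrong address gives only a slightly wrong entry. Second, a finite $\epsilon$-solution is arranged in a tree and stored in such tables. The gain from a wrong address is then outweighed by the convexity of the upper image. Third, geometric duality is used to show that most supporting hyperplanes come close to only a few branches of the tree.

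Section~\ref{sec:prelim} collects notation and known tools. The main results are stated in Section~\ref{sec:setting} and proved in Section~\ref{sec:constr}. Section~\ref{sec:ex} contains examples, including (iv) and (v).

\section{Preliminaries}\label{sec:prelim}

We write $\Sy^r$ for the symmetric $r\times r$ matrices and $\Sy^r_+$ for the positive semidefinite ones. The operator norm and the trace norm are $\|\cdot\|$ and $\|\cdot\|_*$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$-norm. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The \emph{oscillation} of a function on a set is its maximum minus its minimum.

A set $Q\subseteq\R^q$ has \emph{size} at most $r$ if
\begin{equation}\label{shadow}
Q=\{y\in\R^q:\ \exists X\in\Sy^r_+,\ (y,X)\in\mathcal A\}
\end{equation}
for an affine subspace $\mathcal A\subseteq\R^q\times\Sy^r$. Several constraints are combined as diagonal blocks, and each linear inequality counts as a block of order one. Sizes therefore add under intersections and Minkowski sums. The representation is \emph{linear} if all matrices in $\mathcal A$ are diagonal.

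We use the following known facts.
\begin{enumerate}[(F1)]
\item \emph{Conic duality} (see \cite{gpt}). A nonempty set $Q$ of size at most $r$ has a representation \eqref{shadow} of order at most $r$ with the following property. An affine function $\ell$ is nonnegative on $Q$ if and only if $\ell(y)=\langle E,X\rangle+\beta$ on $\mathcal A$ for some $E\succeq0$, $\beta\ge0$. One obtains it by restricting to the smallest face of $\Sy^r_+$ containing all feasible $X$, where Slater's condition holds. Linear representations stay linear, and then $E$ can be taken diagonal.
\item \emph{Bases of maximal volume.} A compact set $Y\subseteq\R^n$ contains a basis of its span in which all points of $Y$ have coordinates in $[-1,1]$. This follows from Cramer's rule. Likewise, $Y$ contains an affine basis of its affine hull in which all barycentric coordinates lie in $[-1,1]$.
\item \emph{Matrix Bernstein inequality} \cite{tropp}. Let $Z_i\in\Sy^n$ be independent with mean zero and $\|Z_i\|\le\beta$. Let the mean of $\sum Z_i^2$ have norm at most $v$. Then $\|\sum Z_i\|\ge\tau$ has probability at most $2n\exp(-\tau^2/(2v+2\beta\tau/3))$.
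\item \emph{Small Macbeath regions} (\cite{bl}, see also \cite{barany}). There is a constant $c_d$ such that for every convex body $H\subseteq\R^d$ and every $\tau>0$,
\[
\vol\{s\in H:\ \vol(H\cap(2s-H))\le\tau\vol H\}\le c_d\,\tau^{2/(d+1)}\vol H .
\]
\end{enumerate}

\section{Semidefinite Surrogates}\label{sec:setting}

\subsection{Problem Setting and Main Results}

Let $q\ge2$ and $d:=q-1$. We consider the problem
\begin{equation}\tag{P}\label{P}
\text{minimize }\Gamma(x)\text{ with respect to }\le_C\text{ subject to }x\in\mathcal X .
\end{equation}
\begin{assumption}\label{ass}
The cone $C\subseteq\R^q$ is polyhedral, solid and pointed. The set $\mathcal X$ is nonempty, compact and convex. The map $\Gamma:\mathcal X\to\R^q$ is continuous and $C$-convex, and $|\Gamma|\le R$ on $\mathcal X$.
\end{assumption}
The upper image is $\mathcal P=\Gamma(\mathcal X)+C$. We use the coordinates of geometric duality \cite{heyde,lru}. Fix $c\in\Int C$ and a nonsingular matrix $T$ with last column $c$. For $t\in\R^d$ let $w(t)^T:=(t^T,1)T^{-1}$, so that $w(t)^Tc=1$. The set of weights $\W:=\{t:w(t)\in C^+\}$, where $C^+$ is the dual cone, is a convex body in $\R^d$. For $t\in\W$ put
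\[
p(t):=\min_{x\in\mathcal X}w(t)^T\Gamma(x),\qquad \ell_t(y):=w(t)^Ty-p(t).
\]
The hypograph of $p$ is the lower image of the geometric dual problem, and $\ell_t(y)$ is the coupling function $\varphi(y,D^*(t))$ of \cite{lru}. We have $\mathcal P=\{y:\ell_t(y)\ge0\text{ for all }t\in\W\}$.

\begin{definition}
A \emph{surrogate} of \eqref{P} is a set $Q$ of the form \eqref{shadow} with $\mathcal P\subseteq Q+C$. Its error at $t\in\W$ is
\[
\mathrm{err}_Q(t):=p(t)-\inf_{y\in Q}w(t)^Ty\ \ge0 .
\]
The supremum of $\mathrm{err}_Q$ over $\W$ is the \emph{uniform error}, and its average is the \emph{mean error}.
\end{definition}

A surrogate stands for the semidefinite vector optimization problem of minimizing $y$ with respect to $\le_C$ over $Q$. Its uniform error is at most $\epsilon$ if and only if
\[
\mathcal P\subseteq Q+C\subseteq\mathcal P-\epsilon\{c\},
\]
which is the notion of approximation in \cite{lru}. The mean error is the volume between the two lower images, divided by $\vol\W$.

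\begin{definition}
Let $\alpha>0$. Problem \eqref{P} is \emph{$\alpha$-curved} if $p$ is differentiable on $\Int\W$ and, for all $t,t'\in\Int\W$,
\[
(\nabla p(t')-\nabla p(t))^T(t-t')\ge\alpha|t-t'|^2,\qquad |\nabla p(t)-\nabla p(t')|\le|t-t'|/\alpha .
\]
\end{definition}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\eta>0$. For every $\epsilon\in(0,1/2]$, problem \eqref{P} has a surrogate of size
\[
\lesssim\epsilon^{-(q-1)/8-\eta}
\]
with mean error at most $\epsilon$. If $q=2$, or if \eqref{P} is $\alpha$-curved, the same holds with uniform error at most $\epsilon$. The constant depends only on $\eta,C,T,R$ and, in the last case, on $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $C$ and $T$ there is $R$ such that, for every small $\epsilon>0$, some $\frac12$-curved problem satisfying Assumption~\ref{ass} has the following property. Every surrogate with mean error at most $\epsilon$ has size
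\[
\gtrsim\epsilon^{-(q-1)/8}\,(\log(1/\epsilon))^{-1/4}.
\]
For linear surrogates the same statement holds with the bound $\epsilon^{-(q-1)/4}(\log(1/\epsilon))^{-1/2}$.
\end{theorem}

\subsection{Signed Weights}

The convex hull of a finite $\epsilon$-solution is described by one sign constraint for each weight. We allow negative weights and impose a matrix inequality instead.

Let $A$ be a finite set. A \emph{matrix map} of size $r$ is a map $\rho:A\to\Sy^r_+$. We specify matrix maps by listing their diagonal \emph{blocks}. Real weights $(\mu_a)_{a\in A}$ define a linear functional $\E g:=\sum_a\mu_ag(a)$. We call $\E$ \emph{$\rho$-positive} if $\E\rho\succeq0$. For points $y(a)\in\R^q$, the set
\begin{equation}\label{Qrho}
Q_\rho:=\{\E y:\ \E\text{ is $\rho$-positive and }\E1=1\}
\end{equation}
contains all $y(a)$. It has size at most $r$, as one sees by taking for $\mathcal A$ the affine hull of the pairs $(y(a),\rho(a))$.

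As in the Sherali--Adams hierarchy \cite{sa}, such functionals can be conditioned. If $\chi\ge0$ is a function on $A$, $\rho'$ is a matrix map and $\chi\rho'$ is a block of $\rho$, then $g\mapsto\E[\chi g]$ is $\rho'$-positive for every $\rho$-positive $\E$. For this reason $\E1=1$ is not assumed unless stated.

\section{Construction of the Surrogates}\label{sec:constr}

Decision variables do not occur in the next two subsections, and $x$ denotes a bit string there.

\subsection{Tables}

\begin{theorem}\label{thm:table}
For every $\eta>0$ there is $c_\eta$ with the following property. For every $L\ge0$ and every $F:\{0,1\}^L\to[0,1]$ there is a matrix map $\rho$ on $\{0,1\}^L$ of size at most $c_\eta2^{(1/4+\eta)L}$ such that every $\rho$-positive $\E$ satisfies
\[
\big|\E[F(x)-F(\bar x)]\big|\le c_\eta2^{\eta L}\;\E|x-\bar x|_1\qquad\text{for all }\bar x\in\{0,1\}^L .
\]
\end{theorem}

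We start with a matrix version of a familiar disjunctive construction, compare \cite{btn,kp}.

\begin{lemma}\label{lem:branch}
Let $X_0:A\to\Sy^r_+$ have constant trace $\tau>0$, let $x_1,\dots,x_n:A\to\{0,1\}$, and let $U_1,\dots,U_n$ be orthogonal matrices. Put $U(x):=U_n^{x_n}\cdots U_1^{x_1}$ and $X:=U(x)X_0U(x)^T$. There is a matrix map $\rho$ of size $2nr$ such that every $\rho$-positive $\E$ and every $\bar x\in\{0,1\}^n$ satisfy $\E|x_k-\bar x_k|\ge0$ for all $k$, and
\[
\|\E X-U(\bar x)(\E X_0)U(\bar x)^T\|_*\le2\tau\,\E|x-\bar x|_1 .
\]
\end{lemma}
\begin{proof}
Let $X_k:=U_k^{x_k}X_{k-1}U_k^{-x_k}$, and take the blocks $x_kX_{k-1}$ and $(1-x_k)X_{k-1}$. The matrix $B:=\E[|x_k-\bar x_k|X_{k-1}]$ is positive semidefinite with trace $\tau\E|x_k-\bar x_k|$. Moreover,
\[
\E X_k-U_k^{\bar x_k}(\E X_{k-1})U_k^{-\bar x_k}=U_k^{1-\bar x_k}BU_k^{\bar x_k-1}-U_k^{\bar x_k}BU_k^{-\bar x_k}.
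\]
The right side has trace norm at most $2\tr B$. Summing over $k$ gives the claim.
\end{proof}

This already gives the size in Theorem~\ref{thm:table}, but with a factor that is too large for our purpose.

\begin{proposition}\label{prop:crude}
Let $L=4l\ge4$ and $F:\{0,1\}^L\to[0,1]$. There is a matrix map $\rho$ of size $4L2^{L/4}$ such that $|\E[F(x)-F(\bar x)]|\le8\cdot2^{L/2}\,\E|x-\bar x|_1$ for all $\rho$-positive $\E$ and all $\bar x$.
\end{proposition}
\begin{proof}
Write $x=(a,a',e,e')$ with four parts in $\{0,1\}^l$, and let $n:=2^l$ and $\Delta:=\E|x-\bar x|_1$. Index the unit vectors of $\R^{2n}$ as $f_a,f'_a$ with $a\in\{0,1\}^l$. We apply Lemma~\ref{lem:branch} twice. Each $U_k$ is the permutation matrix that flips one bit of the index in one of the two families.

First, the bits of $(a,a')$ turn $(f_0+f_0')(f_0+f_0')^T$ into $(f_a+f'_{a'})(f_a+f'_{a'})^T$. The entries of its off-diagonal block are the indicators of the $n^2$ values of $(a,a')$. As $\tau=2$, we obtain
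\[
\big|\E[F(a,a',\bar e,\bar e')-F(\bar x)]\big|\le4n^2\Delta .
\]
Second, let $X_0(x)$ have diagonal blocks $nI$ and off-diagonal block $F(a,a',\cdot,\cdot)$. It is positive semidefinite with trace $2n^2$. The bits of $(e,e')$ move the entry $F(x)$ to the position $(f_0,f_0')$. Hence $|\E[F(x)-F(a,a',\bar e,\bar e')]|\le4n^2\Delta$.
\end{proof}

The next proposition is the main step. Three quarters of the address select a unit vector, as in quantum fingerprinting \cite{bcww}. A sum of outer products, as in an associative memory \cite{hopfield}, maps it to a second vector. That vector encodes a whole row of the table by its low-degree extension, as in \cite{raz}. One entry of the row is then recovered by linear programming decoding \cite{fwk}, with the line-by-line argument of the sum-check protocol \cite{lfkn}.

\begin{proposition}\label{prop:bool}
Fix an integer $a\ge5$. Let $k$ be large, $l:=ak$, $L:=4l$ and $F:\{0,1\}^L\to\{0,1\}$. There is a matrix map $\rho$ of size $O_a(l\,2^{l+2k})$ such that
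\[
0\le\E|F(x)-F(\bar x)|\le 2^{k+3}l^2\;\E|x-\bar x|_1
\]
for all $\rho$-positive $\E$ and all $\bar x$.
\end{proposition}
\begin{proof}
Write $x=(\xi,e)$ with $\xi\in\{0,1\}^{3l}$ and $e\in\{0,1\}^l$. Put
\[
h:=2^a,\qquad n:=2^{3l},\qquad N:=(2h)^k=2^{l+k},\qquad r:=2^{l+2k},\qquad\gamma:=2^{-k-3}.
\]

\emph{Addresses.} For $g_1,\dots,g_r\in\{0,1\}^{3l}$ let $v_\xi:=r^{-1/2}((-1)^{g_i^T\xi})_{i\le r}$. Choose the $g_i$ independently and uniformly. They are distinct with probability at least $1-2^{4k-l}$. Together with Hoeffding's inequality for each of the $n-1$ nonzero differences of two addresses, this shows that we can fix them so that
\[
\sum_\xi v_\xi v_\xi^T=\frac nrI,\qquad (v_\xi^Tv_{\xi'})^2\le\frac{6l}r\quad(\xi\ne\xi').
\]

\emph{Rows.} Let $\F$ be the field with $2h$ elements. Identify $\{0,1\}^l$ with $H^k$, where $H\subseteq\F$ has $h$ elements. Let $z_\xi:\F^k\to\F$ be the polynomial of degree less than $h$ in each variable with $z_\xi(e)=F(\xi,e)$ for $e\in H^k$. Index the coordinates of $\R^{2hN}$ by $\F^k\times\F$. Let $\Lambda_\xi$ be the diagonal projection onto the $N$ coordinates $(i,z_\xi(i))$. Let $u_\xi$ be a unit vector supported on these coordinates, with entries $\pm N^{-1/2}$ and all signs independent and uniform. The matrices
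\[
M_\xi:=u_\xi u_\xi^T-\Lambda_\xi/N
\]
are independent, have mean zero and norm at most one, and the mean of $M_\xi^2$ is at most $I/N$.

\emph{Memory.} Define the linear map $\Psi(X):=\sum_\xi(v_\xi^TXv_\xi)M_\xi$, with adjoint $\Psi^*$. We claim that the signs can be fixed so that, for all $\xi$,
\begin{equation}\label{memory}
\|\Psi(v_\xi v_\xi^T)-M_\xi\|\le\gamma,\qquad\|\Psi^*(u_\xi u_\xi^T)\|\le l^2 .
\end{equation}
The first matrix is $\sum_{\xi'\ne\xi}(v_{\xi'}^Tv_\xi)^2M_{\xi'}$. Here (F3) applies with $\beta=6l/r$ and $v=n\beta^2/N=36\,l^22^{-5k}$. The second matrix is $\sum_{\xi'}(u_\xi^TM_{\xi'}u_\xi)v_{\xi'}v_{\xi'}^T$. Its term $\xi'=\xi$ has norm at most one. Given $u_\xi$, the other coefficients are independent, have mean zero and are bounded by one. Their variance is at most the fourth moment of $u_\xi^Tu_{\xi'}$, which is at most $3/N^2$. So (F3) applies with $\beta=1$ and $v=3n/(rN^2)\le1$. In both cases the probability of failure is $2^{O(l)}e^{-\Omega(l^2)}$, and a union bound proves the claim.

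\emph{The matrix map.} Let $\rho_0(x)$ consist of the following blocks:
\begin{enumerate}[(a)]
\setlength{\itemsep}{-1mm}
\item the constant $1$, and $x_i$ and $1-x_i$ for all $i$;
\item the blocks of Lemma~\ref{lem:branch} that turn $v_0v_0^T$ into $v_\xi v_\xi^T$ by diagonal sign matrices;
\item $\Lambda_\xi+\gamma I-\Psi(v_\xi v_\xi^T)$;
\item for each axis-parallel line in $\F^k$ and each univariate polynomial of degree less than $h$, the indicator that $z_\xi$ equals this polynomial on this line;
\item $|e-e'|_1+\one[z_\xi(e')\ne1-F(x)]-1$ for each $e'\in\{0,1\}^l$.
\end{enumerate}
Block (c) is positive semidefinite by \eqref{memory} and $M_\xi\preceq u_\xi u_\xi^T\preceq\Lambda_\xi$. The blocks (e) are nonnegative because $z_\xi(e)=F(x)$. Let $\rho$ consist of $F\rho_0$ and $(1-F)\rho_0$. It has the stated size.

\emph{Reading an entry.} Let $\E$ be $\rho$-positive and $\bar x=(\bar\xi,\bar e)$. The functional $\E'g:=\E[|F-F(\bar x)|\,g]$ is $\rho_0$-positive, and so is $\E-\E'$. Put
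\[
\mu:=\E'1\ge0,\qquad\Delta:=\E'|x-\bar x|_1\le\E|x-\bar x|_1,\qquad\omega(i):=\E'\one[z_\xi(i)\ne z_{\bar\xi}(i)].
\]
We have to bound $\mu$. Write $u:=u_{\bar\xi}$ and $X:=\E'[v_\xi v_\xi^T]$. By (b), $\|X-\mu v_{\bar\xi}v_{\bar\xi}^T\|_*\le2\Delta$. Hence (c) and \eqref{memory} give
\[
u^T(\E'\Lambda_\xi)u+\gamma\mu\ \ge\ u^T\Psi(X)u\ \ge\ \mu(1-1/N-\gamma)-2l^2\Delta .
\]
Since $u^T(\E'\Lambda_\xi)u=\mu-\avg_i\omega(i)$ and $1/N\le\gamma$, the average of $\omega$ is at most $3\gamma\mu+2l^2\Delta$.

On each axis-parallel line, (d) assigns nonnegative weights to the univariate polynomials. For $i$ on the line, $\omega(i)$ is at most the total weight of the polynomials different from $z_{\bar\xi}$. Each of these differs from $z_{\bar\xi}$ on at least half of the line. So $\omega(i)$ is at most twice the average of $\omega$ over the line. Applying this for the $k$ axes in turn yields
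\[
\omega(\bar e)\le2^k\avg_i\omega(i)\le\tfrac38\mu+2^{k+1}l^2\Delta .
\]
On the support of $\E'$ we have $1-F(x)=z_{\bar\xi}(\bar e)$. Thus (e) with $e'=\bar e$ gives $\mu\le\Delta+\omega(\bar e)$. It follows that $\mu\le2^{k+3}l^2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Fix $a\ge\max\{5,1/\eta\}$. By appending a bounded number of zero bits, we may assume that $L$ is large and divisible by $4a$. Write $F=\sum_{i=1}^L2^{-i}F_i+2^{-L}F'$ with Boolean $F_i$ and $0\le F'\le1$. Apply Proposition~\ref{prop:bool} to each $F_i$ and Proposition~\ref{prop:crude} to $F'$, and take all the resulting blocks.
\end{proof}

\subsection{Trees}

Consider the complete $2^b$-ary tree of depth $m$. Its leaves are the strings $x=(x_1,\dots,x_m)$ with \emph{digits} $x_\nu\in\{0,1\}^b$. Its nodes of level $\nu$ are the prefixes $x_{\le\nu}$, and $ja$ denotes the child of $j$ with digit $a$. Let a point $y(x)\in\R^q$ be attached to each leaf. Let $\lambda>1$ and $\delta_\nu:=\lambda^{-\nu}$. For an affine function $\ell$ and a node $j$, let $\min_j\ell$ and $\max_j\ell$ be the extreme values of $\ell(y(x))$ over the leaves below $j$. A node $j$ of level $\nu$ is \emph{near} if $\min_j\ell<2\delta_\nu$. Put $\kappa:=\frac14(3q+6)^{-m}$.

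\begin{definition}
An affine function $\ell$ is \emph{admissible} if, for $\nu=1,\dots,m$,
\begin{enumerate}[{\rm(T1)}]
\setlength{\itemsep}{-1mm}
\item $\min_j\ell\ge0$ and $\max_j\ell-\min_j\ell\le\kappa(\min_j\ell+\delta_\nu)$ for all nodes $j$ of level $\nu$,
\item at most $2^{b((m-\nu)/3+1)}$ nodes of level $\nu$ are near.
\end{enumerate}
\end{definition}

In \cite{ksz,shitov}, distant patches of a polytope share their variables, and the resulting errors are absorbed by the slack between them. The next theorem uses this idea at $m$ scales.

\begin{theorem}\label{thm:tree}
Let $b$ be large in terms of $q$ and $m$, and let $\lambda^q\ge2^b$. Then there is a set $Q$ of size at most $2^{b(m/4+5)}$ that contains all points $y(x)$ and on which every admissible function is nonnegative.
\end{theorem}
\begin{proof}
\emph{Step 1: Windows.} Put $w_\nu:=\lceil(m-\nu)/3\rceil+2$ and $o_\nu:=\max\{0,\nu-w_\nu\}$. The sequence $o_\nu$ is nondecreasing. The \emph{window} of a node of level $\nu$ is the string of its digits $o_\nu+1,\dots,\nu$. We relabel the tree so that, for every admissible function, fewer than $n_0:=m(q+3)$ near nodes of one level have the same window.

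To this end, permute the children of every node independently at random. There is nothing to show if $o_\nu=0$. Otherwise, each node of level $o_\nu$ has exactly one descendant of level $\nu$ with a given window. The number of near nodes with this window is thus a sum of independent indicators. Its mean is at most $2^{-b}$ by (T2), so it reaches $n_0$ with probability at most $2^{-bn_0}$. There are $m$ levels and at most $2^{bm}$ windows. The near nodes of a level are determined by the leaves in a half-space, and by the Sauer--Shelah lemma there are at most $(2^{bm}+1)^{q+1}$ such sets. A union bound gives the relabeling.

\emph{Step 2: Nested simplices.} Let $Y$ be finite, with affine basis $a_0,\dots,a_k$ as in (F2). Then $Y$ lies in the simplex with vertices $(k+2)a_i-\sum_{i'}a_{i'}$. The oscillation of an affine function on this simplex is at most $q+2$ times that on $Y$. Put $S_x:=\{y(x)\}$ for each leaf. Going upwards, let $S_j$ be this simplex for the vertices of all $S_{ja}$. By induction, the oscillation of $\ell$ on $S_j$ is at most $(3q+6)^m(\max_j\ell-\min_j\ell)$. For admissible $\ell$ and $j$ of level $\nu\ge1$, condition (T1) gives
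\begin{equation}\label{nearfar}
|\ell|\le3\delta_\nu\text{ on }S_j\text{ if $j$ is near},\qquad\ell\ge\delta_\nu\text{ on }S_j\text{ otherwise}.
\end{equation}
List the vertices of $S_j$, with repetitions, as the $q+1$ columns of a matrix $P_j$. Then $P_{ja}=P_jV_{ja}$ for a column-stochastic matrix $V_{ja}$. Define probability vectors by $\zeta_m(x):=(1,0,\dots,0)^T$ and $\zeta_\nu(x):=V_{x_{\le\nu+1}}\zeta_{\nu+1}(x)$. They satisfy $y(x)=P_{x_{\le\nu}}\zeta_\nu(x)$.

\emph{Step 3: The matrix map.} A \emph{$\nu$-cylinder} is the indicator of a set of leaves on which the digits $o_{\nu-1}+1,\dots,\min\{\nu+1,m\}$ and at most $2n_0+1$ further bits are prescribed. For $1\le\nu\le m$, every $\nu$-cylinder $\chi$ and every coordinate $i$, let $\rho$ have the block $\chi\zeta_{\nu,i}$. If $\nu<m$, add $\chi\zeta_{\nu+1,i}$ and the following blocks. On the support of $\chi$, each entry of $V_{x_{\le\nu+1}}$ is a function $F$ of $x_{\le o_{\nu-1}}$ with values in $[0,1]$. For each such $F$ add $\chi\zeta_{\nu+1,i}\,\rho_F(x_{\le o_{\nu-1}})$, where $\rho_F$ comes from Theorem~\ref{thm:table} with $\eta=1/(2qm)$. The factor in that theorem is at most $K:=c_\eta2^{b/(2q)}\le c_\eta\sqrt\lambda$.

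Let $L:=bm$. Up to a factor polynomial in $L$, the blocks for a given $\nu$ have total size
\[
2^{b(\nu+1-o_{\nu-1})}\,2^{b(1/4+\eta)o_{\nu-1}}\le2^{b(m/4+9/2)},
\]
because $o_{\nu-1}\ge(4\nu-m-13)/3$ and $\eta m\le1/4$. So the set $Q:=Q_\rho$ from \eqref{Qrho} has the stated size. It remains to prove $\E[\ell(y(x))]\ge0$ for admissible $\ell$ and $\rho$-positive $\E$.

\emph{Step 4: Wrong addresses.} Let $N_0$ consist of the root, and let $N_\nu$ be the set of near nodes with parent in $N_{\nu-1}$. The nodes of $N_\nu$ with a given window are fewer than $n_0$, so they are distinguished by a set of fewer than $n_0$ bit positions. For $j\in N_\nu$, let $\chi_j(x)$ indicate that $x$ agrees with $j$ in the window and in these positions. For the root, $\chi_j=1$. The functions $\chi_j$, $j\in N_\nu$, have disjoint supports. For $j\in N_{\nu-1}$ put $\chi'_{ja}:=\chi_j\one[x_\nu=a]$, and define
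\[
D_\nu:=1-\sum_{j\in N_\nu}\chi_j+\sum_{j\in N_\nu}\chi_j\,|x_{\le\nu}-j|_1,\qquad
J_\nu:=\sum_{j\in N_{\nu-1}}\ \sum_{a:\,ja\notin N_\nu}\chi'_{ja}.
\]
We have $D_\nu(x)=0$ if $x_{\le\nu}\in N_\nu$, and $1\le D_\nu(x)\le L$ otherwise. Hence $D_\nu\le L(D_{\nu-1}+J_\nu)$.

Partition the leaves first by the digits $o_{\nu-1}+1,\dots,\min\{\nu+1,m\}$. These include the windows of levels $\nu-1$ and $\nu$. Then partition further by the distinguishing bits of these two windows. Call a function \emph{$\nu$-simple} if it is affine in the bits of $x$ on each part. A nonnegative affine function on a subcube is a nonnegative combination of $1$, the bits and their complements. So a nonnegative $\nu$-simple function $g$ is a nonnegative combination of $\nu$-cylinders, and
\begin{equation}\label{simple}
\E g\ge0,\qquad\E[g\zeta_{\nu,i}]\ge0,\qquad\E[g\zeta_{\nu+1,i}]\ge0\ \text{ if }\nu<m .
\end{equation}
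The functions $D_{\nu-1},D_\nu,J_\nu$ are $\nu$-simple. Therefore $e_\nu:=\E D_\nu$ and $\mu_\nu:=\E J_\nu$ are nonnegative, $e_0=0$, and $e_\nu\le L(e_{\nu-1}+\mu_\nu)$. This gives
\begin{equation}\label{enu}
e_\nu\le L^m(\mu_1+\dots+\mu_\nu).
\end{equation}

\emph{Step 5: Descending the tree.} Let $\theta_j$ be the row vector of the values of $\ell$ at the columns of $P_j$, so that $\theta_{ja}=\theta_jV_{ja}$. For a child $j$ of a node in $N_{\nu-1}$, put $\bar\theta_j:=\theta_j$ if $j\in N_\nu$ and $\bar\theta_j:=(\delta_\nu,\dots,\delta_\nu)$ otherwise. By \eqref{nearfar}, $\bar\theta_j\le\theta_j$, and the entries of $\bar\theta_j$ are at most $3\delta_\nu$ in absolute value. Define
\[
\Phi_\nu:=\sum_{j\in N_{\nu-1}}\chi_j\,\bar\theta_{jx_\nu}\zeta_\nu=\delta_\nu J_\nu+\sum_{j\in N_\nu}\chi'_j\,\theta_j\zeta_\nu .
\]
Since $\ell(y(x))=\theta_{x_1}\zeta_1$, and $\theta_j\ge0$ for leaves $j$, \eqref{simple} gives
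\[
\E[\ell(y(x))]\ge\E\Phi_1,\qquad\E\Phi_m\ge\delta_m\mu_m .
\]
For $\nu<m$ we have $\Phi_\nu=\delta_\nu J_\nu+\Phi_{\nu+1}+R_1+R_2+R_3$, where
\begin{gather*}
R_1:=\sum_{j\in N_\nu}\chi'_j\,\theta_j(V_{x_{\le\nu+1}}-V_{jx_{\nu+1}})\zeta_{\nu+1},\qquad
R_2:=\sum_{j\in N_\nu}\chi'_j\,(\theta_{jx_{\nu+1}}-\bar\theta_{jx_{\nu+1}})\zeta_{\nu+1},\\
R_3:=\sum_{j\in N_\nu}(\chi'_j-\chi_j)\,\bar\theta_{jx_{\nu+1}}\zeta_{\nu+1}.
\end{gather*}

To bound $R_1$, write $o:=o_{\nu-1}$. The function $\chi:=\chi'_j\one[x_{\nu+1}=a]$ is a $\nu$-cylinder. On its support, an entry of $V_{x_{\le\nu+1}}-V_{ja}$ equals $F(x_{\le o})-F(j_{\le o})$. Apply Theorem~\ref{thm:table} to the functional $\E[\chi\zeta_{\nu+1,i}\,\cdot\,]$, and sum over the entries, over $a$ and over $j$. With \eqref{simple} this yields
\[
|\E R_1|\le3(q+1)K\delta_\nu\;\E\sum_{j\in N_\nu}\chi'_j\,|x_{\le o}-j_{\le o}|_1\le3(q+1)K\delta_\nu e_{\nu-1}.
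\]
Next, $\E R_2\ge0$ by \eqref{simple}. Finally, write $R_3=\sum_ig_i\zeta_{\nu+1,i}$. Each $g_i$ is $\nu$-simple and bounded by $6\delta_{\nu+1}$ in absolute value. It vanishes if $x_{\le\nu}\in N_\nu$, because then $\chi_j'(x)=\chi_j(x)$ for all $j\in N_\nu$. So $g_i+6\delta_{\nu+1}D_\nu\ge0$, and \eqref{simple} gives $\E R_3\ge-6\delta_{\nu+1}e_\nu$.

Put $K':=3(q+1)K+6$. Summing over $\nu$ and using \eqref{enu}, we arrive at
\[
\E[\ell(y(x))]\ \ge\ \sum_{\nu=1}^m\delta_\nu\mu_\nu-K'\sum_{\nu=1}^{m-1}\delta_{\nu+1}e_\nu\ \ge\ \Big(1-\frac{mK'L^m}\lambda\Big)\sum_{\nu=1}^m\delta_\nu\mu_\nu .
\]
This is nonnegative for large $b$, since $K'\lesssim\sqrt\lambda$ and $\lambda\ge2^{b/q}$.
\end{proof}

\subsection{Geometric Duality and Nets}

We now return to \eqref{P}. Let $Y$ be the set of images of the optimal solutions of the weighted sum problems with $t\in\Int\W$. Each $\ell_t$ with $t\in\Int\W$ vanishes at a point of $Y$. The tree will consist of nets in $Y$. A set is \emph{$\sigma$-separated} if its points have mutual distance at least $\sigma$.

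\begin{proposition}\label{prop:nets}
There are pseudometrics $\dist_\delta$ on $Y$, nonincreasing in $\delta\in(0,1]$, such that
\begin{equation}\label{harnack}
|\ell_t(y')-\ell_t(y)|\lesssim\dist_\delta(y,y')\,(\ell_t(y)+\delta)\qquad\text{if }t\in\Int\W\text{ and }\dist_\delta(y,y')\le1 .
\end{equation}
Moreover, let $\sigma\in(0,1]$ and let $Z\subseteq Y$ be $\sigma$-separated for $\dist_\delta$. Then the following hold, with constants that also depend on $\sigma$.
\begin{enumerate}[(a)]
\item $\#Z\lesssim\delta^{-d/2}$. For $\delta\le\delta'\le1$, a closed $\dist_{\delta'}$-ball of radius $1/2$ contains $\lesssim(\delta'/\delta)^{d/2}$ points of $Z$.
\item Let $n(t):=\#\{y\in Z:\ell_t(y)\le3\delta\}$. If $d=1$ or \eqref{P} is curved, then $n(t)\lesssim\log(2/\delta)$ for all $t\in\Int\W$. If $d\ge2$, then
\[
\int_\W n(t)^{(d+1)/(d-1)}\,dt\lesssim\log^3(2/\delta).
\]
\end{enumerate}
\end{proposition}

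In the general case we use a version of the Hilbert metric, whose balls behave like Macbeath regions, see \cite{am,afm}. The counting rests on the following estimate for the coupling function.

\begin{lemma}\label{lem:L2}
Let $f$ and its conjugate $f^*$ be finite convex functions on $\R^d$, and let $\psi(s,t):=f(s)+f^*(t)-s^Tt$. For $\delta>0$ and bounded measurable $g,h\ge0$ with compact support,
\[
\iint_{\{\psi\le\delta\}}g(s)h(t)\,ds\,dt\le e\,(2\pi\delta)^{d/2}\|g\|_{L^2}\|h\|_{L^2}.
\]
\end{lemma}
\begin{proof}
The function $I(z):=\iint e^{-z\psi(s,t)}g(s)h(t)\,ds\,dt$ is entire. It is bounded for $\operatorname{Re}z\ge0$ because $\psi\ge0$. For $z=i\tau$, its kernel is $e^{i\tau s^Tt}$ times unimodular functions of $s$ and of $t$. Plancherel's theorem therefore gives
\[
|z^dI(z)^2|\le(2\pi)^d\|g\|_{L^2}^2\|h\|_{L^2}^2
\]
on the imaginary axis. The left side grows at most polynomially in the right half-plane. By the Phragm\'en--Lindel\"of principle the bound holds there too, in particular at $z=1/\delta$.
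\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
\emph{The curved case.} If $y$ is optimal for $u\in\Int\W$, then $t\mapsto w(t)^Ty$ is the tangent of $p$ at $u$. So $y=y(u)$ and $u$ determine each other, $\ell_t(y(u))\asymp|t-u|^2$, and
\[
\ell_t(y(u'))-\ell_t(y(u))=\ell_u(y(u'))+(\nabla p(u')-\nabla p(u))^T(t-u).
\]
Put $\dist_\delta(y(u),y(u')):=|u-u'|/\sqrt\delta$. The last identity gives \eqref{harnack}. Comparing volumes in $\R^d$ gives (a) and $n(t)\lesssim1$.

\emph{The general case.} Write points as $y=T(-s,\tau)$ with $s\in\R^d$ and $\tau\in\R$, so that $w(t)^Ty=\tau-s^Tt$. Choose $R'\lesssim1$ with $|s|^2/2-R'\le\tau$ on $\Gamma(\mathcal X)$, and put
\[
f(s):=\max\Big\{\max_{t\in\W}\,(s^Tt+p(t)),\ |s|^2/2-R'\Big\}.
\]
For $y\in Y$ we have $\tau=f(s)$, and we identify $y$ with $s$. For $t\in\Int\W$ we have $f^*(t)=-p(t)$, and hence $\ell_t(y)=\psi(s,t)$. Both $f$ and $f^*$ differ from $|\cdot|^2/2$ by a bounded function. Consequently, for $0<\delta\le6$,
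\[
G_\delta(s):=\{t\in\R^d:\psi(s,t)\le\delta\},\qquad H_\delta(t):=\{s\in\R^d:\psi(s,t)\le\delta\}
\]
are convex bodies within bounded distance of $s$ and $t$, respectively. Since $\psi(s,\cdot)$ is convex with minimum zero, $\vol G_{k\delta}(s)\le k^d\vol G_\delta(s)$ for $k\ge1$.

On $\R^d$ define
\[
\dist_\delta(s,s'):=\sup_{t\in\R^d}\Big|\log\frac{\psi(s',t)+\delta}{\psi(s,t)+\delta}\Big| ,
\]
with open balls $B_\delta(s,\sigma)$. This pseudometric is nonincreasing in $\delta$ and satisfies \eqref{harnack}. If $\dist_\delta(s,s')\le1$, then $G_\delta(s')\subseteq G_{5\delta}(s)$.

Let $E_\delta(s):=\{v:v^T(t-t')\le\delta\text{ for all }t,t'\in G_\delta(s)\}$. By (F2), $G_\delta(s)$ lies between a simplex with edge vectors $t_i-t_0$ and the parallelepiped $t_0+\sum_i[-1,1](t_i-t_0)$. This gives
\begin{equation}\label{mahler}
\vol E_\delta(s)\,\vol G_\delta(s)\asymp\delta^d .
\end{equation}
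We claim that, for $\sigma\le1$,
\begin{equation}\label{balls}
s+\tfrac\sigma4E_\delta(s)\subseteq B_\delta(s,\sigma)\subseteq s+6E_\delta(s).
\end{equation}
The right inclusion follows from the identity
\begin{equation}\label{four}
(s'-s)^T(t-t')=\psi(s,t)+\psi(s',t')-\psi(s',t)-\psi(s,t').
\end{equation}
For the left one, let $v\in\frac\sigma4E_\delta(s)$ and $t_0\in\partial f(s)$. Convexity of $\psi(s,\cdot)$ gives $|v^T(t-t_0)|\le\frac\sigma4\max\{\delta,\psi(s,t)\}$ for all $t$. Thus
\[
0\le\psi(s+v,t_0)=\sup_t\,\big(v^T(t-t_0)-\psi(s,t)\big)\le\sigma\delta/4 .
\]
Since $\psi(s+v,t)=\psi(s,t)+\psi(s+v,t_0)-v^T(t-t_0)$, the quotient in $\dist_\delta(s,s+v)$ lies in $[1-\sigma/4,1+\sigma/2]$. This proves \eqref{balls}.

For $Z'\subseteq Z$, let $U$ be the union of the disjoint balls $B_\delta(s,\sigma/2)$, $s\in Z'$. On each of them $\vol G_\delta$ varies by a bounded factor. So \eqref{mahler} and \eqref{balls} yield
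\begin{equation}\label{count}
\#Z'\lesssim\delta^{-d}\int_U\vol G_\delta(s)\,ds .
\end{equation}

(a) For $Z'=Z$, all pairs $(s,t)$ with $s\in U$ and $t\in G_\delta(s)$ lie in a bounded set. Lemma~\ref{lem:L2} gives $\#Z\lesssim\delta^{-d/2}$. If $Z'$ lies within $\dist_{\delta'}$-distance $1/2$ of $s_0$, these pairs lie in $B_{\delta'}(s_0,1)\times G_{5\delta'}(s_0)$. This set has volume $\lesssim\delta'^d$, and Lemma~\ref{lem:L2} gives $\#Z'\lesssim(\delta'/\delta)^{d/2}$.

(b) Write $G,H,E$ for $G_{6\delta},H_{6\delta},E_{6\delta}$, and put
\[
\varrho(s,t):=\delta^{-d}\vol G(s)\vol H(t),\qquad a:=2/(d+1).
\]
For the points counted by $n(t)$ we have $U\subseteq H(t)$. Hence $n(t)\lesssim\avg_{s\in H(t)}\varrho(s,t)$ by \eqref{count}.

If $s\pm v\in H(t)$ and $t'\in G(s)$, then \eqref{four} gives $|v^T(t'-t)|\le12\delta$. So $v\in4E(s)$, and \eqref{mahler} shows that
\[
\vol\big(H(t)\cap(2s-H(t))\big)\lesssim\vol H(t)/\varrho(s,t).
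\]
By (F4), the fraction of $s\in H(t)$ with $\varrho(s,t)\ge k$ is $\lesssim k^{-a}$. The same holds with the roles of $s$ and $t$ exchanged. As $\varrho\lesssim\delta^{-d}$, integration over $k$ gives
\begin{equation}\label{avgs}
\avg_{s\in H(t)}\varrho^a\lesssim\log(2/\delta),\qquad\avg_{t\in G(s)}\varrho^a\lesssim\log(2/\delta).
\end{equation}
For $d=1$ we have $a=1$, which proves the claim.

Let $d\ge2$. H\"older's inequality, applied to $\varrho=(\varrho^{1+a})^{1-a}(\varrho^a)^a$, and the first bound in \eqref{avgs} give
\[
n(t)^{(d+1)/(d-1)}\lesssim\log^2(2/\delta)\avg_{s\in H(t)}\varrho^{1+a}.
\]
Let $\Omega$ be a ball of bounded radius containing all $H(t)$, $t\in\W$. By Fubini's theorem and the second bound in \eqref{avgs},
\[
\int_\W\avg_{s\in H(t)}\varrho^{1+a}\,dt\le\delta^{-d}\int_\Omega\vol G(s)\int_{G(s)}\varrho^a\,dt\,ds\lesssim\log(2/\delta)\,\delta^{-d}\int_\Omega(\vol G(s))^2ds .
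\]
The last integral is $\lesssim\delta^d$. This follows from Lemma~\ref{lem:L2} with $g=\one_\Omega\vol G$ and with $h$ the indicator of a ball containing all $G(s)$, $s\in\Omega$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $m\ge5d/(2\eta)$. We may assume that $\epsilon$ is small. Put $\lambda:=(2/\epsilon)^{1/m}$, so that $\delta_m=\epsilon/2$. By \eqref{harnack} we can fix $\sigma\le1/(4m)$ such that
\begin{equation}\label{small}
|\ell_t(y')-\ell_t(y)|\le\tfrac\kappa2(\ell_t(y)+\delta)\qquad\text{if }\dist_\delta(y,y')\le2m\sigma .
\end{equation}

For $\nu=1,\dots,m$, let $Z_\nu$ be a maximal $\sigma$-separated subset of $Y$ for $\dist_{\delta_\nu}$. Attach $Z_1$ to a root. Attach each point of $Z_{\nu+1}$ to a point of $Z_\nu$ within $\dist_{\delta_\nu}$-distance $\sigma$, and delete the nodes that have no descendant in $Z_m$. By Proposition~\ref{prop:nets}(a), each node has at most $2^b$ children for an integer $b$ with $\lambda^{d/2}\le2^b\lesssim\lambda^{d/2}$. A node of level $\nu$ and the leaves below it have mutual $\dist_{\delta_\nu}$-distance at most $2m\sigma$.

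We complete the tree as follows. If a node $j$ of level $\nu<m$ has fewer than $2^b$ children, pick a leaf $y\in Z_m$ below $j$. Add complete subtrees below $j$ whose leaves all carry the point $y+\frac\kappa2\delta_\nu c$.

Let $t\in\Int\W$. The added points leave the minimum of $\ell_t$ below each original node unchanged. At level $\nu$ they increase the maximum by at most $\kappa\delta_\nu/2$. So $\ell_t$ satisfies (T1) by \eqref{small}. No added node is near once $\lambda\ge4/\kappa$. A near node $y\in Z_\nu$ has $\ell_t(y)\le3\delta_\nu$, again by \eqref{small}. Thus the number of near nodes of level $\nu$ is at most the number $n(t)$ belonging to $Z_\nu$.

Let $\W_\nu$ be the set of $t\in\Int\W$ for which (T2) fails at level $\nu$. If $d=1$ or \eqref{P} is curved, then $\W_\nu$ is empty by Proposition~\ref{prop:nets}(b). Otherwise, note that the bound in (T2) is at least $(\delta_\nu/\delta_m)^{d/6}\lambda^{d/2}$. We also have $\frac d6\cdot\frac{d+1}{d-1}\ge1$, because $(d-2)(d-3)\ge0$ for integers $d$. Markov's inequality and Proposition~\ref{prop:nets}(b) give
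\begin{equation}\label{bad}
\vol\W_\nu\lesssim\frac{\delta_m}{\delta_\nu}\cdot\frac{\log^3(1/\epsilon)}\lambda .
\end{equation}
If $t$ lies in no $\W_\nu$, then $\ell_t$ is admissible. If $\nu$ is the first level with $t\in\W_\nu$, then $\ell_t+2\delta_\nu$ is admissible, since it has no near nodes of level $\nu$ or larger.

Let $Q_0$ be the set from Theorem~\ref{thm:tree}, and put $Q:=Q_0-\delta_m\{c\}$. Its size is at most
\[
2^{b(m/4+5)}\lesssim\epsilon^{-d/8-5d/(2m)}\le\epsilon^{-d/8-\eta}.
\]
By maximality of $Z_m$ and \eqref{small}, the minimum of $\ell_t$ on $Z_m$ is at most $\delta_m$ for $t\in\Int\W$, and by continuity for $t\in\W$. Separation gives
\begin{equation}\label{epssol}
\mathcal P\subseteq\conv Z_m+C-\delta_m\{c\}\subseteq Q+C ,
\end{equation}
so $Q$ is a surrogate. On $\Int\W$ its error satisfies
\[
\mathrm{err}_Q\le\delta_m+\sum_{\nu=1}^m2\delta_\nu\one_{\W_\nu}.
\]
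By \eqref{bad}, the mean error is at most $\epsilon$ for small $\epsilon$. If all $\W_\nu$ are empty, then $\ell_t\ge-\delta_m$ on $Q$ for $t\in\Int\W$, and hence for $t\in\W$. In that case the uniform error is at most $\epsilon$.
\end{proof}

\subsection{The Lower Bound}

We combine a family of perturbed paraboloids, as in \cite{bronshtein}, with the rounding argument of Rothvo\ss{} \cite{rothvoss} and its semidefinite version \cite{bdp}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h:=\sqrt{c_1\epsilon}$ with a large constant $c_1$. Take $n\asymp h^{-d}$ disjoint open balls of radius $h/2$ in $\W$, with centers $t_1,\dots,t_n$. Fix a smooth function $\beta$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Fix $\gamma\in(0,1)$ with $\|\gamma\nabla^2\beta\|\le1/2$ everywhere. For $I\subseteq\{1,\dots,n\}$ put
\[
g_I(t):=|t|^2/2+\gamma h^2\sum_{i\in I}\beta((t-t_i)/h).
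\]
Let $\Gamma(s):=T(-s,g_I^*(s))$ on a fixed ball containing all sets $\nabla g_I(\W)$. This problem satisfies Assumption~\ref{ass} with a uniform $R$. It has $p=-g_I$ and is $\frac12$-curved. For all $i,j$ define
\[
y_i:=T(-t_i,\ |t_i|^2/2-\gamma h^2),\qquad\ell^j(y):=w(t_j)^Ty+|t_j|^2/2+\gamma h^2/2 .
\]
Then $y_i\in\mathcal P$ for $i\in I$, and $\ell^j(y_i)=(|t_i-t_j|^2-\gamma h^2)/2$.

Suppose that for every $I$ there is a surrogate $Q$ of size at most $r$ with mean error at most $\epsilon$. Consider the balls of radius $\sqrt\gamma h/2$ about the $t_j$. If $c_1$ is large, the average of $\mathrm{err}_Q$ is at most $3\gamma h^2/8$ on all but at most $n/10$ of them. Let $J$ be the set of $j\notin I$ with this property. The function $-\inf_{y\in Q}w(t)^Ty=g_I(t)+\mathrm{err}_Q(t)$ is convex. Jensen's inequality on the $j$th ball therefore shows that $\ell^j\ge0$ on $Q+C$ for $j\in J$.

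Apply (F1) to $Q+C$. It gives positive semidefinite matrices $X_i,E_j$ of order $r'=r+O(1)$ with
\[
\ell^j(y_i)=\langle X_i,E_j\rangle\qquad(i\in I,\ j\in J).
\]
After a congruence, we may assume that $\sum_iX_i$ is an orthogonal projection and that the $E_j$ are supported on its range. Then $\|X_i\|\le1$ and $\tr E_j\lesssim n$. Let $D:=r'^2+q+1$. By (F2) there is $J_0\subseteq J$ with $\#J_0\le D$ such that every pair $(E_j,\ell^j)$, $j\in J$, is a combination of the pairs indexed by $J_0$ with coefficients in $[-1,1]$. For $j\in J_0$, let $\tilde E_j$ be $E_j$ with its entries rounded to multiples of $\tau:=\gamma h^2/(5D^2)$.

Let $I'$ be the set of all $i$ for which some $X\succeq0$ with $\|X\|\le1$ satisfies
\[
|\langle X,\tilde E_j\rangle-\ell^j(y_i)|\le D\tau\qquad\text{for all }j\in J_0 .
\]
Then $I\subseteq I'$. If $i\in I'\cap J$, we would get $|\langle X,E_i\rangle-\ell^i(y_i)|\le2D^2\tau<\gamma h^2/2$. This is impossible because $\ell^i(y_i)=-\gamma h^2/2$. So $I'$ differs from $I$ in at most $n/10$ elements, and each $I'$ arises from at most $2^{n/2}$ sets $I$.

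On the other hand, $I'$ is determined by $J_0$ and the matrices $\tilde E_j$. There are $\exp(O(D^2\log(D/\epsilon)))$ possibilities for these. Hence $D^2\log(D/\epsilon)\gtrsim n\asymp\epsilon^{-d/2}$, which gives the first bound. For linear surrogates all matrices are diagonal, and the same argument works with $D=r'+q+1$.
\end{proof}

\subsection{Remarks}

1. For $q\ge3$ without curvature, Theorem~\ref{thm:upper} bounds only the mean error. A supporting hyperplane may then come close to many branches of the tree, and \eqref{bad} only shows that such weights are rare. We do not know whether the exponent $(q-1)/8$ holds for the uniform error of all problems.

2. By \eqref{epssol}, preimages of the points of $Z_m$ form a finite weak $\epsilon$-solution in the sense of \cite{lru}. If the uniform error is at most $\epsilon$, then for every $y\in Q$ some convex combination $x$ of these decisions satisfies $\Gamma(x)\le_Cy+2\epsilon c$. Feasible decisions can thus be recovered from the surrogate.

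3. Size means the order $r$ of the matrix inequality, which is also the parameter of its logarithmic barrier. The surrogate may have about $r^2$ variables and $r^4$ coefficients. We claim no saving in storage or in the number of scalar problems, and the constants are too large for computation.

\section{Examples}\label{sec:ex}

The first example describes a class of curved problems. The other two give statements (iv) and (v) of the introduction.

\begin{example}
Let $C=\R^q_+$, and let the objectives be twice continuously differentiable with positive definite Hessians. Suppose that all minimizers lie in $\Int\mathcal X$ and that the Jacobian of $\Gamma$ has rank $q-1$ at each of them. By the implicit function theorem, $\nabla^2p(t)=-JH^{-1}J^T$. Here $H$ is the Hessian of $w(t)^T\Gamma$ and $J$ is the Jacobian of the first $d$ components of $T^{-1}\Gamma$, both at the optimal solution. The matrix $J$ has rank $d$, so $\nabla^2p$ is negative definite and continuous on the compact set $\W$. Hence \eqref{P} is curved, and Theorem~\ref{thm:upper} bounds the uniform error.
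\end{example}

\begin{example}
For $\eta>0$ and $\epsilon\in(0,1/2]$, \emph{every convex body $B\subseteq\R^q$ contains a set of size $O_{q,\eta}(\epsilon^{-(q-1)/8-\eta})$ and volume at least $(1-\epsilon)\vol B$.}

By John's theorem we may assume that $B$ lies between the balls of radii $1$ and $q$ about the origin. Apply Theorem~\ref{thm:upper} to the identity map on the polar body $B^\circ$, once for each of the $2q$ cones $C_k$ whose dual cones are spanned by the facets of $[-1,1]^q$. Let $Q$ be the intersection of the resulting sets $Q_k+C_k$. Then $Q\supseteq B^\circ$, and the support functions satisfy $\int(h_Q-h_{B^\circ})\lesssim\epsilon$, where the integral is over the unit sphere. By (F1), the size of $Q^\circ\subseteq B$ exceeds that of $Q$ by at most one. Finally,
\[
\vol B-\vol Q^\circ=\frac1q\int\big(h_{B^\circ}^{-q}-h_Q^{-q}\big)\lesssim\epsilon ,
\]
and it remains to rescale $\epsilon$ by a constant.
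\end{example}

\begin{example}
Let $q\ge2$ be fixed and let $P_n$ be the convex hull of $n$ independent uniform points on the unit sphere of $\R^q$. With probability tending to one, the smallest linear representation of $P_n$ has size $\Theta(\sqrt n)$, see \cite[Theorem 1.1]{ksz}. We show that, \emph{with probability tending to one, its smallest semidefinite representation has size $n^{1/4+o(1)}$.} No approximation is involved.

Fix $m\ge2$ and let $\lambda^{d/2}=n^{1/m}$. By Chernoff's inequality and a finite covering of the sphere, the following holds with probability tending to one: every cap of Euclidean radius $\sqrt{\delta_{m-1}}$ contains at least one and $\lesssim\lambda^{d/2}$ of the points. Then $P_n$ is the set on which the functions
\[
\ell^u(y):=2-\tau_u-2u^Ty,\qquad|u|=1,
\]
are nonnegative, where $\tau_u\le\delta_{m-1}$ is the squared distance from $u$ to the nearest vertex. On the sphere, $\ell^u(y)=|y-u|^2-\tau_u$. Also $\ell^u(0)\ge1$, so $0\in P_n$.

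Build a tree as in the proof of Theorem~\ref{thm:upper}, with $\dist_\delta(y,y'):=|y-y'|/\sqrt\delta$ on the vertices, but let $Z_m$ consist of all $n$ vertices. For $\delta\ge\delta_{m-1}$ and small $\sigma$, \eqref{small} holds for every $\ell^u$. Each node has $\lesssim\lambda^{d/2}$ children. There are $O(1)$ near nodes of each level $\nu<m$, and $\lesssim\lambda^{d/2}$ of level $m$. Choose $2^b\asymp\lambda^{d/2}$ larger than all these numbers. Complete the tree below a node of level $\nu$ with the point $(1-\kappa\delta_\nu/10)y\in P_n$, where $y$ is a vertex below that node. The value of $\ell^u$ at this point is at least $\kappa\delta_\nu/10$ and differs from $\ell^u(y)$ by at most $\kappa\delta_\nu/5$. It is not below $\min\{\ell^u(y),1\}$, so no new near nodes arise for large $n$. Hence all $\ell^u$ are admissible. Theorem~\ref{thm:tree} gives $Q=P_n$ with size $\lesssim n^{1/4+5/m}$, and $m$ was arbitrary.

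The lower bound is the argument of \cite{grt}. A representation of size $r$ is specified by $O(r^4)$ real numbers. By quantifier elimination, the coordinates of the vertices are algebraic over the field that these numbers generate. Almost surely these coordinates have transcendence degree $(q-1)n$ over $\mathbb Q$. Thus $r\gtrsim n^{1/4}$.
\end{example}

\end{document}
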